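\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\xx}{\mathsf{x}}

\title{Stable deep pipelined Conjugate Gradients and single-reduction GMRES from processor-local projections and long scalars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Key words.} Pipelined Krylov subspace methods, Latency hiding, Conjugate Gradients, GMRES, Attainable accuracy, Backward stability, Mixed precision.

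\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F25, 65G50, 65Y05.

\begin{abstract}
Pipelined Conjugate Gradient (CG) methods hide each global reduction behind $l$ matrix-vector products, but their recurrences amplify rounding errors. We show that the amplification can be removed for every $l$, with one product per iteration after the pipeline is filled. The matrix must be distributed by rows, and each processor must keep a matrix of order $O(l)$ in extended precision. All operations on long vectors remain in working precision. The main device is a projection that each processor computes from data of its own neighborhood before it applies its block row of the matrix.

Let $\eps$ be the accuracy of the working precision kernels, $k\geq l$ the iteration limit and $\nu$ a bound on the number of processors in a neighborhood. If $k^2\sqrt{\nu}\,\eps$ is small, the residual gap is $O(k\sqrt{\nu}\,\eps)(\|b\|+\|A\|\|x_j\|)$, and for every symmetric matrix Paige's local Lanczos relations hold to $O(k\sqrt{\nu}\,\eps)$ while the iteration runs. If $A$ is positive definite and $k^{7/2}\sqrt{\nu}\,\eps\,\kappa(A)$ is small, there is no breakdown and Greenbaum's spectral convergence bound holds. On $P$ processors the extended precision numbers have $O(k\log(1/\eps)+\log P)$ bits. They can be shortened by refilling the pipeline periodically, at some cost in work and in the error bounds.

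With numbers of the same length, and if $k\sqrt{\nu}\,\eps\,\kappa(A)$ is also small, the technique performs $k$ steps of GMRES on a scaled system with one global reduction in total. Its iterates agree to $O(k\eps)$ with those of exact GMRES on a nearby system. The results are theoretical; no experiments are reported.
\end{abstract}

\section{Introduction}\label{sec:intro}

Krylov subspace methods approximate the solution of a linear system $Ax=b$, $A\in\mathbb{R}^{n\times n}$, from the spaces
\[
\mathcal{K}_j(A,b)=\operatorname{span}\{b,Ab,\ldots,A^{j-1}b\},\qquad j=1,2,\ldots .
\]
The Conjugate Gradient method (CG) \cite{HS} minimizes the energy norm of the error over these spaces when $A$ is symmetric positive definite (SPD). GMRES \cite{SS} minimizes the residual norm for general $A$. Both alternate sparse matrix-vector products (\textsc{spmv}s) with dot products. On a distributed machine an \textsc{spmv} needs messages between neighbors only. A dot product needs a reduction over all processors, and the next \textsc{spmv} has to wait for it.

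Two families of methods shorten this wait. The $s$-step methods \cite{CG89} merge the reductions of $s$ iterations. Pipelined methods let each reduction run in the background while $l$ further \textsc{spmv}s are computed. The latter go back to Van Rosendale \cite{VR}, and include p($\ell$)-GMRES \cite{GAMV}, the length-one method p-CG \cite{GV} and the deep pipelined method p($\ell$)-CG \cite{CCV18}.

Both families are less stable than the methods they reorganize. The gap between the true and the recursive residual of p-CG was analyzed in \cite{CYAGV,CRSTT}. Cools \cite{Cools} showed that in p($\ell$)-CG local rounding errors are multiplied by the inverse of a basis transformation matrix. In his experiments the size of this inverse grows with $l$ and reacts strongly to the shifts that define the basis. His countermeasure takes a second \textsc{spmv} in every iteration, and he leaves open the loss of orthogonality, the delay of convergence and the case of GMRES.

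Later work addressed parts of the problem. Cools, Cornelis and Vanroose \cite{CCV19} gave recurrences with one \textsc{spmv} that are much more accurate in experiments. Their study does not bound the local errors or treat the loss of orthogonality. The pipelined predict-and-recompute method \cite{ChenCarson} has length one and uses two \textsc{spmv}s. Greenbaum, Liu and Chen \cite{GLC} examined how well several CG variants satisfy the hypotheses of the finite precision theory of Paige \cite{Paige76} and Greenbaum \cite{Gr89}. For $s$-step Lanczos these hypotheses are known to hold up to the square of a basis condition number \cite{CD15}, or up to its first power if Gram matrices are handled in doubled precision \cite{CGY}. The backward error bound for $s$-step GMRES also contains a basis condition number \cite{CarsonMa}, while backward stable GMRES is available with one reduction per iteration \cite{IGS}.

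The purpose of this paper is to remove the conditioning of the Krylov basis from the error bounds altogether. There are three contributions. Each assumes that the working precision is small compared with an inverse power of the iteration count.
\begin{enumerate}
\item We give a way to execute vector recurrences in which the errors of \textsc{spmv}s and vector updates accumulate, but are not amplified by the recurrence coefficients (Theorem~\ref{thm:gap}).
\item We obtain a pipelined CG method of arbitrary length with one \textsc{spmv} per iteration and no shifts. It has the residual gap bound of classic CG (Theorem~\ref{thm:res}) and satisfies Paige's relations with constants linear in the iteration count (Theorem~\ref{thm:paige}). Both bounds carry the square root of the size of a processor neighborhood. For SPD matrices that are not too ill-conditioned, the method does not break down and obeys Greenbaum's convergence bound (Theorem~\ref{thm:conv}).
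\item For numerically nonsingular matrices we obtain a backward stable GMRES method that needs one global reduction for all of its $k$ steps (Theorem~\ref{thm:gmres}).
\end{enumerate}

The starting point is the role of the shifts in \cite{Cools}. A shift changes the vector to which $A$ is applied, and products that are already known make up the difference. Nothing forces all processors to make the same change. We let each processor subtract an orthogonal projection that it computes from its own neighborhood, without waiting for any reduction.

There is a price. Each processor keeps a small coefficient matrix in extended precision, and the length of its entries is proportional to the number of iterations between two fillings of the pipeline. The method also needs access to the block rows of $A$, so it cannot be built on a black-box routine for the global product. The \textsc{spmv}, the long vectors and the halo data stay in working precision.

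Several ingredients are borrowed. Storing a tall matrix as local orthonormal bases times small coefficient matrices is the principle of TSQR \cite{TSQR}. Dreier and Engwer \cite{DE} use this format for the Arnoldi basis, with a global reduction in each step; see also the two-level orthogonal Arnoldi procedure \cite{LSB}. Extra precision for small matrices is used in \cite{CGY}. To our knowledge the processor-dependent projection and its error analysis are new.

Section~\ref{sec:origin} fixes the model and locates the source of the amplification. Section~\ref{sec:local} introduces and analyzes the local projections. Sections~\ref{sec:cg} and \ref{sec:further} treat the accuracy and the convergence of the new CG method, and Section~\ref{sec:gmres} treats GMRES. Conclusions follow in Section~\ref{sec:concl}.

\section{The origin of rounding error amplification in pipelined CG}\label{sec:origin}

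\subsection{Data distribution and arithmetic}\label{sec:model}

Norms are Euclidean or spectral. We assume that the system has been scaled so that $\|A\|$ and $\|b\|$ lie in $[\frac12,1]$, and we do not count this scaling in the cost. The initial guess is zero.

The rows are distributed over $P$ processors. Processor $q$ owns the block row $A_q=[A_{q1},\ldots,A_{qP}]$. Its \emph{neighborhood} $\cN(q)$ consists of $q$ and all $s$ with $A_{qs}\neq0$. Its \emph{halo} consists of the indices of the nonzero columns of $A_q$ that belong to other processors. Let $\nu$ bound both the size of a neighborhood and the number of neighborhoods that contain a given processor.

Long vectors are handled in floating point arithmetic with machine precision $\epsilon$, without underflow or overflow. Let $Q$ be a local floating point matrix with at most $m$ columns and $\|Q\|\leq2$. Let $w,y$ be floating point vectors, $c$ a real coefficient vector, $\sigma>0$ a scalar and $H$ a Householder reflector. We fix a power of two $\eps\geq\epsilon$ such that
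\begin{equation}\label{eq:kernels}
\begin{aligned}
\|\fl(A_qy)-A_qy\|&\leq\eps\|y\|, & \|\fl(w+Qc)-(w+Qc)\|&\leq\eps(\|w\|+\|c\|),\\
\|\fl(Q^Tw)-Q^Tw\|&\leq\eps\|w\|, & \|\fl(QH)-QH\|&\leq\eps,\\
|\fl(\|w\|)-\|w\|\,|&\leq\eps\|w\|, & \|\fl(w/\sigma)-w/\sigma\|&\leq\eps\|w\|/\sigma .
\end{aligned}
\end{equation}
These bounds include the rounding of $c$ and of the Householder vector to working precision. By the standard estimates \cite{Higham} one may take $\eps=O((m^{3/2}+\sqrt{m}\,\bar n+\mu\sqrt{\bar n})\,\epsilon)$, where $\bar n$ is the largest number of rows on a processor and $\mu$ the largest number of nonzeros in a row. We assume that each row of $\fl(QH)$ and $\fl(Qc)$ is computed from the corresponding row of $Q$, with the same result on every processor.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only, and $c_0$ denotes a sufficiently small absolute constant.

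\subsection{Gaps in classic and pipelined CG}

For the computed iterates $\bar x_j$ and residuals $\bar r_j$ of classic CG one has \cite{Gr97}
\begin{equation}\label{eq:classic}
\|b-A\bar x_j-\bar r_j\|\lesssim j\eps\,\big(\|b\|+\max_{i\leq j}\|\bar x_i\|\big),
\end{equation}
where $\eps$ now stands for the accuracy of the global \textsc{spmv}. This is our benchmark for accuracy.

The simplest pipeline of length $l$ carries the vectors $r_j^i=A^ir_j$ and $p_j^i=A^ip_j$. One iteration computes the product $r_j^{l+1}=Ar_j^l$ and then
\begin{equation}\label{eq:rec}
\begin{aligned}
p_j^i&=r_j^i+\beta_jp_{j-1}^i && (0\leq i\leq l+1),\\
r_{j+1}^i&=r_j^i-\alpha_jp_j^{i+1} && (0\leq i\leq l),\qquad\qquad x_{j+1}=x_j+\alpha_jp_j^0 ,
\end{aligned}
\end{equation}
with $\beta_j=(r_j,r_j)/(r_{j-1},r_{j-1})$ and $\alpha_j=(r_j,r_j)/(r_j,Ap_j)$. For $l=1$ these are the vector recurrences of p-CG. The vectors in the two dot products are linear combinations of vectors that existed $l$ iterations earlier. Hence $\alpha_j$ and $\beta_j$ can be obtained from a Gram matrix that is $l$ iterations old.

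To see what goes wrong in finite precision, suppose that matrices $Y$ and $W\approx AY$ are stored, with gap $E=W-AY$. A recurrence uses $Wf$ in place of $A(Yf)$ and commits the error $Ef$. If all we know is $\|E\|\lesssim\eps\|Y\|$, this error can be as large as $\eps\|Y\|\|f\|$. A fresh \textsc{spmv} would only commit an error $\eps\|Yf\|$. In the analysis of p($\ell$)-CG in \cite{Cools}, the vectors $f$ are the columns of the inverse basis transformation.

We therefore want the stronger property $\|Ef\|\leq\eta\|Yf\|$ for \emph{all} $f$. This property survives any change of basis. It also survives the addition of a column $y$, with a small increase of $\eta$, if the product is computed as
\begin{equation}\label{eq:idea}
Ay=A(y-Yc)+(AY)c\approx \fl\big(A(y-Yc)\big)+Wc,
\end{equation}
where $Yc$ is the orthogonal projection of $y$ onto the range of $Y$. Computing this $c$ takes the very reduction that we wish to hide. However, the identity in \eqref{eq:idea} holds for each block row separately and for any $c$. Processor $q$ may use the vector $c$ that gives orthogonality on the rows of $\cN(q)$ alone. The next section shows that this is enough.

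\section{Analyzing rounding errors under processor-local projections}\label{sec:local}

\subsection{Representation of the vectors and basic operations}\label{sec:ops}

We maintain a list $Z$ of at most $m$ vectors. Its rows on processor $q$ are \emph{defined} as the exact product
\[
Z_q=Q_qC_q ,
\]
which is never formed. The working precision matrix $Q_q$ has nearly orthonormal columns, and never more columns than $Z$. The entries of the small matrix $C_q$ are fixed point numbers, called \emph{long scalars}. With $Q=\operatorname{diag}(Q_1,\ldots,Q_P)$ and with $C$ the stack of the $C_q$, we have $Z=QC$.

All processors also know a weight $\omega>0$ and a rational basis of a linear space $\cR$ of pairs of coordinate vectors. A pair $(f,g)\in\cR$ is called a \emph{relation}. It records that $AZf=Zg$ would hold in exact arithmetic. Processor $q$ measures pairs in the Euclidean norm
\begin{equation}\label{eq:norm}
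|(f,g)|_q^2=\sum_{s\in\cN(q)}\|C_sf\|^2+\omega^2\big(\|f\|^2+\|g\|^2\big).
\end{equation}
The tiny second term takes care of locally dependent vectors.

The precision is set by two parameters $\Gamma\geq1$ and $0<\Omega\leq1$. Let $\omega_0$ and $\xi$ be the largest powers of two with
\begin{equation}\label{eq:grid}
\sqrt{P}\,\Gamma\omega_0\leq\eps\,\Omega,\qquad m\sqrt{\nu}\,\xi\leq\eps\,\omega_0 .
\end{equation}
Long scalars are integer multiples of $\xi$. Computations with small matrices are exact, except that an entry may change by at most $\xi$ when it is stored in $C_q$. Storing thus changes $C_q$ by at most $\eps\omega_0/\sqrt\nu$ in norm.

Local bases are extended by Gram--Schmidt with reorthogonalization \cite{DGKS}. The routine $(Q_q^+,h)=\textsc{Append}(Q_q,w)$ sets $w_0=w$ and computes
\[
h_i=\fl(Q_q^Tw_{i-1}),\qquad w_i=\fl(w_{i-1}-Q_qh_i)\quad(1\leq i\leq4),\qquad \sigma=\fl(\|w_4\|).
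\]
If $\sigma\leq\eps\fl(\|w\|)$, it returns $Q_q^+=Q_q$ and $h=h_1+\cdots+h_4$. Otherwise it appends the column $\fl(w_4/\sigma)$ to $Q_q$ and the entry $\sigma$ to this sum.

Initially the list is empty, $\cR=\{0\}$ and $\omega=\omega_0$. Four operations act on this state. A superscript $+$ marks the result, and vectors and matrices are padded with zeros where needed.

\medskip\noindent\textsc{Insert}$(w)$ adds a floating point vector to the list. Processor $q$ calls \textsc{Append} on its part of $w$ and stores $h$ as the new column of $C_q$. No relation is added.

\medskip\noindent\textsc{Multiply}$(f_0)$ adds a column that represents $AZf_0$, for a rational vector $f_0$. It is given in Algorithm~\ref{alg:mult}, where $e_{\rm new}$ is the coordinate vector of the new column.

\medskip\noindent\textsc{Combine}$(T)$ replaces the list by a representation of $ZT$. The matrix $T$ is rational and shortens the list by at most one column. The operation comes with a rational \emph{growth factor} $\psi\geq\max(1,\|T\|)$, and sets $\omega^+=\psi\omega$. It also comes with a space $\cR^+$ such that
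\begin{equation}\label{eq:inherit}
(Tf,Tg)\in\cR\qquad\text{for all }(f,g)\in\cR^+ .
\end{equation}
If $C_qT$ has no more rows than columns, it is stored as $C_q^+$, and $Q_q^+=Q_q$. Otherwise let $H$ be a Householder reflector that maps a nonzero null vector of $(C_qT)^T$ to the last coordinate axis. The last row of $HC_qT$ then vanishes. The other rows are stored as $C_q^+$, and $Q_q^+$ is $\fl(Q_qH)$ without its last column.

\medskip\noindent\textsc{Reset} sets $\cR^+=\{0\}$ and $\omega^+=\omega_0$.

\begin{algorithm}[t]
\caption{\textsc{Multiply}$(f_0)$ on processor $q$}\label{alg:mult}
\begin{algorithmic}[1]
\State Bring the copies of $C_s$ and of the halo rows of $Q_s$ up to date, for $s\in\cN(q)$;
\State $(f_q,g_q):=$ the minimizer of $|(f_0-f,\,g)|_q$ over $(f,g)\in\cR$; \Comment{local projection}
\State $c_s:=C_s(f_0-f_q)$; \ $y_s:=\fl(Q_sc_s)$, \ for $s\in\cN(q)$; \Comment{own and halo rows only}
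\State $w:=\fl(A_qy)$; \Comment{local \textsc{spmv}}
\State $(Q_q^+,h):=\textsc{Append}(Q_q,w)$;
\State Store $C_qg_q+h$ as the new column of $C_q$;
\State $\cR^+:=\cR+\operatorname{span}\{(f_0,e_{\rm new})\}$;
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
\underline{Cost of the operations.} Only line 1 of Algorithm~\ref{alg:mult} communicates, and only with neighbors. Processor $s$ sends $C_s$, the halo entries of each newly appended column as they were when appended, and the Householder vectors used since the last message. The receiver applies these reflectors to its copy of the halo rows, which reproduces those rows exactly. Thus at most one halo vector is sent for each \textsc{Insert} or \textsc{Multiply}.

Apart from the \textsc{spmv}, each operation costs $O(m)$ local vector operations. The small computations are linear systems of order $O(m)$ and one square root. By fraction-free elimination \cite{Bareiss} their cost is polynomial in $m$, $\nu$ and the length of the numbers.
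\end{remark}

\subsection{Local rounding errors are not amplified}

\begin{lemma}\label{lem:append}
Let $\eps\leq c_0$ and $\|Q_q^TQ_q-I\|\leq\sqrt\eps$. Then \textsc{Append} gives
\[
\|w-Q_q^+h\|\lesssim\eps\|w\|,\qquad \|(Q_q^+)^TQ_q^+-I\|\leq\|Q_q^TQ_q-I\|+O(\eps).
\]
\end{lemma}

\begin{proof}
We drop the index $q$. By \eqref{eq:kernels}, $w_{i+1}=(I-QQ^T)w_i+O(\eps)\|w_i\|$. Since $\|I-QQ^T\|\leq1$, we have $\|w_{i+1}\|\leq(1+O(\eps))\|w_i\|$. Hence $w=Q(h_1+\cdots+h_4)+w_4+O(\eps)\|w\|$, which gives the first bound in both branches.

Put $a_i=\|Q^Tw_i\|$. From $Q^T(I-QQ^T)=(I-Q^TQ)Q^T$ we get
\begin{equation}\label{eq:ai}
a_{i+1}\leq\sqrt\eps\,a_i+O(\eps)\|w_i\| .
\end{equation}
Summing the differences of consecutive $w_i$ and using \eqref{eq:ai} gives $\|w_4-w_i\|\lesssim a_i+\eps\|w_i\|$. Thus $\|w_i\|\lesssim\|w_4\|+a_i$, and \eqref{eq:ai} becomes $a_{i+1}\lesssim\sqrt\eps\,a_i+\eps\|w_4\|$. Four steps yield $a_4\lesssim\eps^2\|w\|+\eps\|w_4\|$.

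A column is appended only if $\|w_4\|\geq\eps\|w\|/2$, and then $a_4\lesssim\eps\|w_4\|$. The new row and column of $Q^TQ-I$ therefore have norm $O(\eps)$.
\end{proof}

The following theorem is the core of the paper.

\begin{theorem}\label{thm:gap}
Consider at most $N$ operations, with $N^2\eps\leq c_0$, during which $\omega\leq\Gamma\omega_0$. At all times $\|Q^TQ-I\|\lesssim N\eps$, and
\begin{equation}\label{eq:gap}
\|Zg-AZf\|\lesssim t\sqrt\nu\,\eps\,\big(\|Zf\|+\Omega\|f\|+\Omega\|g\|\big)\qquad\text{for all }(f,g)\in\cR,
\end{equation}
where $t$ is the number of operations since the start or the latest \textsc{Reset}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:append} and \eqref{eq:kernels}, each operation increases $\|Q_q^TQ_q-I\|$ by $O(\eps)$, as long as this norm is at most $\sqrt\eps$. Since $N\eps\leq\sqrt{c_0\eps}$, it stays below $\sqrt\eps$. This proves the first claim. In particular $\frac12\|c\|\leq\|Q_qc\|\leq2\|c\|$ for all $c$.

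Define the local gap $E_q(f,g)=Z_qg-A_qZf$, which is linear in $(f,g)$. We maintain the inequality
\begin{equation}\label{eq:inv}
\|E_q(f,g)\|\leq\eta\,|(f,g)|_q\qquad\text{for all $q$ and all }(f,g)\in\cR .
\end{equation}
It holds with $\eta=0$ at the start and after a \textsc{Reset}, and \textsc{Insert} does not affect it. We show that the other two operations increase $\eta$ by $O(\eps)$ as long as $\eta\leq1$.

\emph{Multiply.} The old columns of $Z$ are unchanged, and so are the gaps and norms of the old relations. Put $u=(f_0-f_q,\,e_{\rm new}-g_q)$. By line 2, $u$ is orthogonal to $\cR$ in the inner product of \eqref{eq:norm}, and $\cR^+=\cR\oplus\operatorname{span}\{u\}$. If $c$ is the stack of the vectors $c_s$, then $|u|_q^2\geq\|c\|^2+\omega^2$.

Lines 3--5 give $Q_q^+h=A_qZ(f_0-f_q)+O(\eps)\|c\|$. Line 6 gives $Z_q^+(e_{\rm new}-g_q)=Q_q^+h+O(\eps\omega_0)$. Since $\omega\geq\omega_0$, it follows that $\|E_q^+(u)\|\lesssim\eps|u|_q$. For $u'\in\cR$ and $\lambda\in\mathbb{R}$, orthogonality now yields
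\[
\|E_q^+(u'+\lambda u)\|\leq\eta\,|u'|_q+O(\eps)\,|\lambda u|_q\leq(\eta+O(\eps))\,|u'+\lambda u|_q .
\]

\emph{Combine.} The reflector is orthogonal and the deleted row is zero. Hence, for every processor $s$ and every $f$,
\begin{equation}\label{eq:comb}
\big|\,\|C_s^+f\|-\|C_sTf\|\,\big|\leq\frac{\eps\omega_0}{\sqrt\nu}\|f\|,\qquad
\|Z_s^+f-Z_sTf\|\leq\eps\|C_sTf\|+\frac{2\eps\omega_0}{\sqrt\nu}\|f\| .
\end{equation}
Let $(f,g)\in\cR^+$. Write $a$ for the old norm of $(Tf,Tg)$ and $a^+$ for the new norm of $(f,g)$, both on processor $q$. The first bound in \eqref{eq:comb} and $\omega\|T\|\leq\omega^+$ give $a\leq(1+\eps)a^+$. By \eqref{eq:inherit} and \eqref{eq:inv},
\[
\|C_qTg\|\leq2\|Z_qTg\|\leq2\big(\|A_qZTf\|+\eta a\big)\leq6a .
\]
Apply the second bound in \eqref{eq:comb} to $g$ on processor $q$, and to $f$ on all of $\cN(q)$. This gives
\[
\|E_q^+(f,g)\|\leq\|E_q(Tf,Tg)\|+7\eps a+2\eps\omega_0(\|f\|+\|g\|)\leq(\eta+O(\eps))\,a^+ .
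\]

Consequently \eqref{eq:inv} holds with $\eta\lesssim t\eps$, which is indeed at most one. Squaring and summing over $q$ gives
\[
\|Zg-AZf\|^2\leq\eta^2\big(\nu\|Cf\|^2+P\omega^2(\|f\|^2+\|g\|^2)\big).
\]
Since $\|Cf\|\leq2\|Zf\|$ and $\sqrt P\,\omega\leq\Omega$, this is \eqref{eq:gap}.
\end{proof}

Neither the conditioning of $Z$ nor the size of the matrices $T$ appears in \eqref{eq:gap}. They only influence the choice of $\Omega$ and $\Gamma$, that is, the length of the long scalars.

\subsection{Accuracy of delayed dot products}

The Gram matrix $G=\sum_qC_q^TC_q$ is obtained exactly by one global reduction, without touching a long vector. We show that it stays valid while the reduction is under way.

A coordinate vector $f$ for the current list \emph{descends from} a vector $f'$ for an earlier list if $f'$ is reached by tracing the operations backwards. A \textsc{Combine} replaces $f$ by $Tf$. An \textsc{Insert} or \textsc{Multiply} deletes the last entry, which must be zero. A \textsc{Reset} does nothing.

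\begin{lemma}\label{lem:delay}
In the setting of Theorem~\ref{thm:gap}, let $Z',C',G'$ belong to a state $t$ operations before $Z,C$. Suppose that the product of the growth factors in between is at most $\Gamma$. If $f$ and $g$ descend from $f'$ and $g'$, then
\begin{align}
\big|\,\|Cf\|-\|C'f'\|\,\big|&\leq\eps\,\Omega\|f\|,\label{eq:d0}\\
\|Zf-Z'f'\|&\lesssim t\eps\,\big(\min\{\|Zf\|,\|Z'f'\|\}+\Omega\|f\|\big),\label{eq:d1}\\
|(Zf,Zg)-(f',G'g')|&\lesssim N\eps\,\big(\|Zf\|+\Omega\|f\|\big)\big(\|Zg\|+\Omega\|g\|\big).\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
All coordinate vectors between $f$ and $f'$ have norm at most $\Gamma\|f\|$. Only \textsc{Combine} alters the vectors they represent. By \eqref{eq:comb} and \eqref{eq:grid}, each \textsc{Combine} changes the corresponding norm $\|C\,\cdot\|$ by at most $\eps^2\Omega\|f\|$. As $t\eps\leq1$, all these norms lie within $\eps\Omega\|f\|$ of each other, which proves \eqref{eq:d0}. Summing the second bound in \eqref{eq:comb} over the operations then gives \eqref{eq:d1}.

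For $g=f$, the bound \eqref{eq:d2} follows from \eqref{eq:d0} and $\|Q^TQ-I\|\lesssim N\eps$. The vectors that descend from the earlier list form a subspace, on which $f\mapsto f'$ is linear and $\|Zf\|+\Omega\|f\|$ is a norm. Scale $f$ and $g$ to length one in this norm and polarize to obtain the general case.
\end{proof}

\begin{remark}\label{rem:general}
\underline{Other methods and preconditioning.} Suppose that no \textsc{Reset} is used, that a column $\mathsf b$ descends from the inserted vector $b$, and that two further columns satisfy $(\xx,\mathsf b-\rr)\in\cR$. Theorem~\ref{thm:gap} and \eqref{eq:d1} give
\[
\|b-AZ\xx-Z\rr\|\lesssim N\sqrt\nu\,\eps\,(\|b\|+\|Z\xx\|).
\]
This covers any method in which $Ax=b-r$ follows linearly from the products with $A$, provided a bound $\Gamma$ on the growth is fixed in advance. Large intermediate iterates or residuals do not enter the bound. A preconditioned vector can be brought in by \textsc{Insert}, so the accuracy of the preconditioner does not enter it either.
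\end{remark}

\section{Analyzing local rounding errors in lp($\ell$)-CG}\label{sec:cg}

\subsection{The algorithm}

Algorithm~\ref{alg:cg}, called lp($\ell$)-CG for \emph{locally projected}, executes \eqref{eq:rec} with the operations of Section~\ref{sec:ops}. Besides the pipeline length $l$ it takes an iteration limit $k$, a tolerance $\tau$ and a cycle length $K$, with
\[
1\leq l\leq k,\qquad l\leq K\leq k+1,\qquad \eps\leq\tau\leq1 .
\]
The pipeline is filled whenever $K$ divides the iteration index. The basic version has $K=k+1$ and fills it once. Smaller values of $K$ shorten the long scalars. A refill keeps the search direction, so it is not a restart of CG.

Sans-serif letters denote both the columns of the list and their coordinate vectors. The columns are $\rr^i$ and $\pp^i$ for $0\leq i\leq l+1$, the iterate $\xx$, and copies $\hat\xx,\hat\rr$ of $\xx,\rr^0$ from the start of the cycle. We take
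\[
m=2l+7,\qquad \Gamma=\eps^{-5K-1},\qquad \Omega=\eps^5 .
\]

\begin{algorithm}[t]
\caption{Locally projected pipelined CG (lp($\ell$)-CG) \hfill \textbf{Input:} $A$, $b$, $l$, $k$, $K$, $\tau$}\label{alg:cg}
\begin{algorithmic}[1]
\State \textsc{Insert} the columns $\rr^0:=b$, $\pp^0:=0$, $\xx:=0$;
\For{$j=0,\ldots,k$}
\If{$K$ divides $j$}
\State \textsc{Reset}; drop all columns except $\rr^0,\pp^0,\xx$, by one \textsc{Combine} each ($\psi=1$);
\State \textsc{Combine} ($\psi=2$): $\hat\xx:=\xx$, $\hat\rr:=\rr^0$;\label{ln:copy}
\State \textsc{Multiply}: $\rr^{i+1}:=A\rr^i$ for $0\leq i<l$, and $\pp^{i+1}:=A\pp^i$ for $0\leq i\leq l$;
\EndIf
\State \textsc{Multiply}: $\rr^{l+1}:=A\rr^l$;\label{ln:mult}
\State Start the reduction $G^{(j)}:=\sum_qC_q^TC_q$;
\State Wait for $G^{(j')}$, where $j':=\max(j-l,\,K\lfloor j/K\rfloor)$;
\State $\rho_j:=\fl\langle\rr^0,\rr^0\rangle$;
\If{$\rho_j\leq\tau^2$} RETURN $x$, with local parts $\fl(Q_q(C_q\xx))$;
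\EndIf
\State $\beta_j:=\rho_j/\rho_{j-1}$ (with $\beta_0:=0$); \ $\phi_j:=\fl\langle\rr^0,\rr^1+\beta_j\pp^1\rangle$;
\If{$\rho_j>1/\eps$ or $\phi_j<\eps\rho_j$} STOP (breakdown);\label{ln:guard}
\EndIf
\State $\alpha_j:=\rho_j/\phi_j$;
\State \textsc{Combine} ($\psi=\eps^{-5}$): apply \eqref{eq:rec} and drop $\rr^{l+1}$;\label{ln:comb}
\EndFor
\end{algorithmic}
\end{algorithm}

Write $Z^{(j)}$ and $C^{(j)}$ for the state after line~\ref{ln:mult} of iteration $j$. The bracket in the algorithm is $\langle f,g\rangle=(f',G^{(j')}g')$, where $f,g$ descend from the vectors $f',g'$ for $Z^{(j')}$. It is evaluated exactly and then rounded to working precision. The quotients $\alpha_j,\beta_j$ are kept exact. Three observations show that the algorithm is well defined.

First, the brackets exist. Within a cycle, a combination of the $\rr^i,\pp^i$ with $i\leq d\leq l$ descends from a combination with $i\leq d+1$ in the previous iteration. The brackets involve $i\leq1$ only, and $j-j'\leq l$.

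Second, from line~\ref{ln:copy} onward we take for $\cR$ the span of those of the pairs
\begin{equation}\label{eq:relations}
(\rr^i,\rr^{i+1}),\qquad(\pp^i,\pp^{i+1}),\qquad(\xx-\hat\xx,\ \hat\rr-\rr^0)
\end{equation}
whose columns are present. Condition \eqref{eq:inherit} holds in line~\ref{ln:copy}, where the last pair is mapped to $(0,0)$. It also holds in line~\ref{ln:comb}. There the $i$-th $\pp$-pair becomes the $i$-th $\rr$-pair plus $\beta_j$ times itself, and each of the other pairs changes by a multiple of a new $\pp$-pair.

Third, when line~\ref{ln:comb} is reached we have
\begin{equation}\label{eq:range}
\eps^2<\rho_j\leq\eps^{-1},\qquad0<\alpha_j\leq\eps^{-1},\qquad0\leq\beta_j\leq\eps^{-3}.
\end{equation}
The matrix $T$ has at most three nonzeros in each row and column, so $\|T\|\leq3\eps^{-4}\leq\psi$. The product of the growth factors over a cycle is at most $2\eps^{-5K}\leq\Gamma$.

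The total number of operations is $N\lesssim k$, because $l\leq K$ and $l\leq k$. Throughout Sections~\ref{sec:cg} and \ref{sec:further} we put
\begin{equation}\label{eq:small}
\eps_0=k\sqrt\nu\,\eps\qquad\text{and assume}\qquad k\eps_0\leq c_0 ,
\end{equation}
with $c_0$ small enough for Theorem~\ref{thm:gap} to apply. Lemma~\ref{lem:delay} then applies within a cycle, and also between two consecutive iterations.

Let $\bar x_j=Z^{(j)}\xx$ and $\bar r_j=Z^{(j)}\rr^0$. By \eqref{eq:d2}, every iteration that is reached satisfies
\begin{equation}\label{eq:rho}
\big|\,\rho_j-\|\bar r_j\|^2\big|\lesssim\eps_0\,(\|\bar r_j\|+\Omega)^2 .
\end{equation}

\subsection{The residual gap}

\begin{theorem}\label{thm:res}
Assume \eqref{eq:small}, and let iteration $j$ be reached. Let $X_j$ be the largest $\|\bar x_i\|$, where $i$ ranges over $j$ and the multiples of $K$ below $j$. Then
\begin{equation}\label{eq:resgap}
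\|b-A\bar x_j-\bar r_j\|\lesssim(j+l)\sqrt\nu\,\eps\,(\|b\|+X_j).
\end{equation}
If the algorithm returns $x$ in iteration $j$, then $\|b-Ax\|\leq2\tau+O(\eps_0)(\|b\|+X_j)$. For $K=k+1$ the normwise backward error of $x$ is therefore $O(\tau+\eps_0)$.
\end{theorem}

\begin{proof}
Let $d_j=b-A\bar x_j-\bar r_j$. Lemma~\ref{lem:append} and \eqref{eq:d1} give $\|\bar x_0\|+\|d_0\|\lesssim l\eps$.

Let $i$ be a multiple of $K$ and let $i<j\leq i+K$. If $j<i+K$, put $Z=Z^{(j)}$. Otherwise let $Z$ be the list just before the \textsc{Reset} of iteration $j$. Between the \textsc{Reset} of iteration $i$ and $Z^{(j)}$ there are $t\lesssim j-i+l$ operations. Put
\[
Y=\|b\|+\|\bar x_i\|+\|\bar r_i\|+\|\bar x_j\|+\|\bar r_j\| .
\]
By \eqref{eq:d1}, the vectors $Z\hat\xx$, $Z\hat\rr$, $Z\xx$, $Z\rr^0$ agree with $\bar x_i$, $\bar r_i$, $\bar x_j$, $\bar r_j$ up to $O(t\eps)Y$. For the first two we use that a copy and its original descend from the same column. Theorem~\ref{thm:gap}, applied to the last pair in \eqref{eq:relations}, now gives
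\[
\|d_j-d_i\|=\|(\bar r_i-\bar r_j)-A(\bar x_j-\bar x_i)\|\lesssim t\sqrt\nu\,\eps\,Y .
\]

We sum this over the cycles. The numbers $t$ add up to $O(j+l)$, because $l\leq K$. Let $D$ be the largest $\|d_i\|$ over the indices that define $X_j$. Since $\|\bar r_i\|\leq\|b\|+\|\bar x_i\|+\|d_i\|$, we obtain
\[
D\lesssim(j+l)\sqrt\nu\,\eps\,(\|b\|+X_j+D).
\]
By \eqref{eq:small} the term $D$ on the right can be absorbed, which proves \eqref{eq:resgap}. On return, \eqref{eq:rho} gives $\|\bar r_j\|\leq2\tau$, and \eqref{eq:kernels} gives $\|x-\bar x_j\|\leq2\eps\|\bar x_j\|$. The remaining claims follow.
\end{proof}

For $j\geq l$ this is the classic bound \eqref{eq:classic}, up to the factor $\sqrt\nu$. In the basic version the intermediate iterates do not even appear.

\subsection{The Lanczos relations}

A small residual gap says nothing about the speed at which $\bar r_j$ decreases. For that we need the relations on which the theory of Paige and Greenbaum rests.

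Call iteration $j$ \emph{active} if it is reached and $\rho_j>\tau^2$. For active $j$ define
\begin{equation}\label{eq:lanczosdef}
v_j=(-1)^j\frac{\bar r_j}{\sqrt{\rho_j}},\qquad
\gamma_j=\frac{\phi_j}{\rho_j}+\frac{\beta_j}{\alpha_{j-1}},\qquad
\delta_{j-1}=\frac{\sqrt{\beta_j}}{\alpha_{j-1}},
\end{equation}
where terms with index $-1$ are zero. Since $\sqrt{\rho_j}>\eps\geq\Omega$, the bound \eqref{eq:rho} gives
\begin{equation}\label{eq:unit}
\big|\,\|v_j\|^2-1\big|\lesssim\eps_0 .
\end{equation}
The effect of a refill is measured by
\[
\chi_j=\sum_{i\leq j}(\rho_j/\rho_i)^{1/2}\quad\text{if $K$ divides $j$},\qquad\chi_j=1\quad\text{otherwise}.
\]
In the basic version all $\chi_j$ equal one.

\begin{lemma}\label{lem:step}
Let $j$ be active, with $\rho_j\leq1/\eps$ and $\chi_j\eps_0\leq1$. Put $M_j=1+\beta_j/\alpha_{j-1}+\delta_{j-1}$. There is a vector $w_j$ with $|\gamma_j|+\|w_j\|\lesssim M_j$ and
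\[
\|Av_j-\delta_{j-1}v_{j-1}-\gamma_jv_j-w_j\|\lesssim\chi_j\eps_0M_j,\qquad|(v_j,w_j)|\lesssim\eps_0M_j .
\]
If $j+1$ is active as well, then $\|w_j-\delta_jv_{j+1}\|\lesssim\eps_0\delta_j$.
\end{lemma}

\begin{proof}
We have $\Omega\max(1,\alpha_{j-1},\beta_j)\leq\eps^2$, whereas $\sqrt{\rho_i}>\eps$ for all active $i$. The terms with $\Omega$ in Theorem~\ref{thm:gap} and Lemma~\ref{lem:delay} are therefore absorbed in the estimates below. We also use the identity $(\beta_j/\alpha_{j-1})\sqrt{\rho_{j-1}}=\delta_{j-1}\sqrt{\rho_j}$.

We first show that
\begin{equation}\label{eq:p1}
\beta_jZ^{(j)}\pp^1=\frac{\beta_j}{\alpha_{j-1}}(\bar r_{j-1}-\bar r_j)+O(\chi_j\eps_0M_j)\sqrt{\rho_j}.
\end{equation}
For $j=0$ this is trivial. For $j>0$ let $Z'$ be the list at the end of iteration $j-1$. Its coordinate vector $\rr^0+\alpha_{j-1}\pp^1$ descends from the column $\rr^0$ of $Z^{(j-1)}$. Two applications of \eqref{eq:d1} give
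\[
\alpha_{j-1}Z'\pp^1=\bar r_{j-1}-\bar r_j+O(\eps_0)\big(\sqrt{\rho_{j-1}}+\sqrt{\rho_j}\big).
\]
If $K$ does not divide $j$, then $Z^{(j)}\pp^1=Z'\pp^1$, and \eqref{eq:p1} follows.

If $K$ divides $j$, put $\pi_i=\|C^{(i)}\pp^0\|$. Apply Theorem~\ref{thm:gap} to $(\pp^0,\pp^1)$ in both lists, and \eqref{eq:d1} to $\pp^0$. This gives $\|Z^{(j)}\pp^1-Z'\pp^1\|\lesssim\eps_0(\pi_j+\Omega)$. By \eqref{eq:d0} and \eqref{eq:unit} we have $\pi_{i+1}\leq2\sqrt{\rho_i}+\beta_i\pi_i$ for $i<j$, and hence
\begin{equation}\label{eq:pbound}
\pi_j\leq2\rho_{j-1}\sum_{i<j}\rho_i^{-1/2}.
\end{equation}
Thus $\beta_j\pi_j\leq2\chi_j\sqrt{\rho_j}$, and \eqref{eq:p1} holds in this case too.

Now let $\bar s_j=Z^{(j)}(\rr^1+\beta_j\pp^1)$. Theorem~\ref{thm:gap} gives $Z^{(j)}\rr^1=A\bar r_j+O(\eps_0)\sqrt{\rho_j}$. Together with \eqref{eq:p1},
\[
(-1)^j\frac{\bar s_j}{\sqrt{\rho_j}}=Av_j-\delta_{j-1}v_{j-1}-\frac{\beta_j}{\alpha_{j-1}}v_j+O(\chi_j\eps_0M_j).
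\]
In particular $\|\bar s_j\|\lesssim M_j\sqrt{\rho_j}$. By \eqref{eq:d2}, $\phi_j=(\bar r_j,\bar s_j)+O(\eps_0M_j)\rho_j$, and so $|\phi_j|\lesssim M_j\rho_j$. In view of \eqref{eq:unit}, the vector
\[
w_j=(-1)^j\frac{\bar s_j}{\sqrt{\rho_j}}-\frac{\phi_j}{\rho_j}\,v_j
\]
has the first three properties.

If $j+1$ is active, then $w_j=(-1)^{j+1}(\bar r_j-\alpha_j\bar s_j)/(\alpha_j\sqrt{\rho_j})$. By \eqref{eq:d1}, $\bar r_j-\alpha_j\bar s_j=\bar r_{j+1}+O(\eps_0)\sqrt{\rho_{j+1}}$. This proves the last claim.
\end{proof}

\begin{theorem}\label{thm:paige}
Let $A$ be symmetric and let iteration $J\geq1$ be active. Let $\chi\geq\max_{j<J}\chi_j$ and $\eps_1=\chi\eps_0$, and assume $k\eps_1\leq c_0$. For $0\leq j<J$ we have $0<\gamma_j,\delta_j\leq2$ and
\begin{equation}\label{eq:paige}
\|Av_j-\delta_{j-1}v_{j-1}-\gamma_jv_j-\delta_jv_{j+1}\|\lesssim\eps_1,\qquad
\delta_j|(v_j,v_{j+1})|\lesssim\eps_1,\qquad
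\big|\,\|v_j\|^2-1\big|\lesssim\eps_1 .
\end{equation}
The last bound also holds for $j=J$. For $K=k+1$ one may take $\eps_1=k\sqrt\nu\,\eps$.
\end{theorem}

\begin{proof}
Let $M$ be the largest of the numbers $1,\gamma_j,\delta_j$ with $j<J$. By \eqref{eq:range}, $\gamma_j>\beta_j/\alpha_{j-1}\geq0$ and $\delta_j>0$ for these $j$. Hence $M_j\leq3M$. Lemma~\ref{lem:step} and \eqref{eq:unit} give \eqref{eq:paige}, with $\eps_1M$ in place of $\eps_1$ in the first two bounds.

It remains to show that $M\leq2$, for which we follow Paige \cite{Paige76}. Put $\zeta_j=\delta_{j-1}\delta_j(v_{j-1},v_{j+1})$, so that $\zeta_0=0$. For $1\leq j<J$,
\begin{align*}
\delta_{j-1}(v_{j-1},Av_j)&=\delta_{j-1}^2+\zeta_j+O(\eps_1M^2),\\
\delta_{j-1}(v_j,Av_{j-1})&=\delta_{j-1}^2+\zeta_{j-1}+O(\eps_1M^2).
\end{align*}
The left-hand sides are equal, so $|\zeta_j|\lesssim k\eps_1M^2$. Expanding $\|Av_j\|^2$ now gives
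\[
\delta_{j-1}^2+\gamma_j^2+\delta_j^2\leq1+O(k\eps_1)M^2\qquad(0\leq j<J).
\]
Thus $M^2\leq1+O(c_0)M^2$, and $M\leq2$.
\end{proof}

\section{Further analysis: convergence and cost}\label{sec:further}

\subsection{Convergence in finite precision}

Greenbaum \cite{Gr89} showed that relations such as \eqref{eq:paige} make the computed coefficients those of exact Lanczos for a larger matrix with nearby eigenvalues. We need a version that assumes nothing but \eqref{eq:paige}. The construction below is that of Chen \cite{Chen26}, which iterates an augmentation of Paige \cite{Paige10}; see also \cite{Knyazev}. It is not new and is included for completeness.

\begin{lemma}\label{lem:model}
Let $A$ be symmetric and $J\geq1$. Suppose that vectors $v_0,\ldots,v_J$ and numbers $|\gamma_j|\lesssim1$, $0\leq\delta_j\lesssim1$ satisfy \eqref{eq:paige} for $j<J$, and its last bound for $j=J$, with $\eps_1\leq c_0$. Then there are a symmetric matrix $\hat A$ with $\|\hat A-I_{J+1}\otimes A\|\lesssim J^{5/2}\eps_1$ and orthonormal vectors $\hat v_0,\ldots,\hat v_J$ such that
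\[
\hat A\hat v_j=\delta_{j-1}\hat v_{j-1}+\gamma_j\hat v_j+\delta_j\hat v_{j+1},\qquad0\leq j<J .
\]
\end{lemma}

\begin{proof}
Normalizing the $v_j$ only changes the constants, so let $\|v_j\|=1$. Put $V=[v_0,\ldots,v_J]$. A subscript $*$ deletes the last column of a matrix, and also the last row of the triangular matrices $U,L,S$ below. We have $AV_*=VH+F$, where $H$ is the $(J+1)\times J$ tridiagonal matrix of coefficients and the columns $F_j$ of $F$ are $O(\eps_1)$.

Let $U$ be the strictly upper triangular part of $V^TV$. The matrix $D=HU_*-UH$ is upper triangular. Its diagonal entries are $\delta_{j-1}(v_{j-1},v_j)-\delta_j(v_j,v_{j+1})$. By the symmetry of $A$, its entries above the diagonal are $(v_i,F_j)-(F_i,v_j)$. Hence $\|D\|\lesssim J\eps_1$.

Put $L=(I+U)^{-1}$, $S=I-L=UL$ and $W=VL$. Then $W^TW+S^TS=I$, so $\|W\|,\|S\|\leq1$ and $\|L\|\leq2$. Direct multiplication gives
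\[
HS_*-SH=LDL_*,\qquad AW_*-WH=(F-WD)L_* .
\]
Let $\hat V$ be the stack of $W,WS,\ldots,WS^J$. Its columns are orthonormal because $S^{J+1}=0$. The $i$-th block of $\hat F=(I\otimes A)\hat V_*-\hat VH$ is
\[
(AW_*-WH)S_*^i+W(HS_*^i-S^iH),
\]
which has norm $O((i+1)J\eps_1)$. Thus $\|\hat F\|\lesssim J^{5/2}\eps_1$. Since $\hat V_*^T\hat F$ is symmetric, so is
\[
\hat A=I\otimes A-\hat F\hat V_*^T-\hat V_*\hat F^T+\hat V_*\hat V_*^T\hat F\hat V_*^T ,
\]
and $\hat A\hat V_*=\hat VH$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $A$ be SPD with spectrum $\Lambda$ and condition number $\kappa$. Put $\chi=1$ if $K=k+1$, and $\chi=4k\sqrt\kappa$ otherwise. There is an absolute constant $c_1$ such that, if
\[
\theta:=c_1k^{7/2}\sqrt\nu\,\chi\,\eps\leq\lambda_{\min}(A)/2,
\]
then Algorithm~\ref{alg:cg} does not break down, and every active iteration $j$ satisfies
\begin{equation}\label{eq:conv}
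\Big(\frac{\rho_j}{\rho_0}\Big)^{1/2}\leq\sqrt{3\kappa}\ \min_{\deg p\leq j,\ p(0)=1}\ \max_{\lambda\in\Lambda+[-\theta,\theta]}|p(\lambda)| .
\end{equation}
In particular, the algorithm returns no later than iteration $\lceil\frac12\sqrt{3\kappa}\,\ln(4\sqrt{3\kappa}/\tau)\rceil$, provided $k$ is at least this number.
\end{theorem}

\begin{proof}
For large $c_1$ the hypothesis implies $k\chi\eps_0\leq c_0$. Let $J$ be active, and assume inductively that $\chi_j\leq\chi$ for $j<J$.

Suppose that $J\geq1$. Theorem~\ref{thm:paige} and Lemma~\ref{lem:model} give a matrix $\hat A$ with spectrum in $\Lambda+[-\theta,\theta]$. It is SPD, with norm at most $2$ and condition number at most $3\kappa$. By \eqref{eq:lanczosdef}, the first $J$ pivots in the LU factorization of the tridiagonal matrix $\hat V^T\hat A\hat V$ are $1/\alpha_0,\ldots,1/\alpha_{J-1}$.

Exact CG applied to $\hat A$ and $\hat v_0$ multiplies the residual norm in step $j$ by $\delta_j$ divided by the $j$-th pivot. This factor is $\alpha_j\delta_j=\sqrt{\beta_{j+1}}$. The residual norms of exact CG are therefore $(\rho_j/\rho_0)^{1/2}$ for $j\leq J$. Optimality in the energy norm gives \eqref{eq:conv} for $j=J$. Monotonicity in that norm gives $\rho_J\leq3\kappa\rho_i$ for $i\leq J$. Hence
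\[
\chi_J\leq\chi,\qquad\rho_J\leq6\kappa\leq1/\eps .
\]
The last pivot of $\hat V^T\hat A\hat V$ is positive, so $\beta_J/\alpha_{J-1}=\alpha_{J-1}\delta_{J-1}^2\leq(\hat v_J,\hat A\hat v_J)\leq2$. Thus $M_J\leq5$. For $J=0$, the bound \eqref{eq:conv} and these bounds on $\chi_J,\rho_J,M_J$ are immediate.

It remains to check the second test in line~\ref{ln:guard}. Take $w_J$ from Lemma~\ref{lem:step}. For this step only, define $\delta_J=\|w_J\|$ and a unit vector $v_{J+1}$ with $w_J=\delta_Jv_{J+1}$. The hypotheses of Lemma~\ref{lem:model} then hold for $J+1$. So the tridiagonal matrix with diagonal $\gamma_0,\ldots,\gamma_J$ has no eigenvalue below $\lambda_{\min}(A)-\theta$, a number that is at least $\theta\geq\eps$. Its last pivot is $\phi_J/\rho_J$, and no pivot of an SPD matrix is smaller than the least eigenvalue. Hence $\phi_J\geq\eps\rho_J$, which completes the induction.

The iteration count follows from $\rho_0\leq4$ and the Chebyshev bound $2\exp(-2j/\sqrt{3\kappa})$ for the minimum in \eqref{eq:conv}.
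\end{proof}

\subsection{Interpreting the bounds}

\begin{remark}
\underline{Work and communication.} An iteration costs one \textsc{spmv}, one neighbor exchange and $O(l)$ local vector operations, plus the small computations of Remark~\ref{rem:cost}. Its single reduction is overlapped by the next $l$ \textsc{spmv}s. The storage is $O(l)$ vectors with their halos, and the matrices $C_s$ of the neighborhood. Each filling costs $2l+1$ further \textsc{spmv}s, $O(l^2)$ vector operations and one reduction that is not hidden.
\end{remark}

\begin{remark}
\underline{Length of the long scalars.} By \eqref{eq:grid} the fractional part has
\[
O(K\log(1/\eps)+\log P)
\]
bits, and the integer part obeys the same bound. Indeed, the three columns that survive a refill have norm $\eps^{-O(1)}$. For $\pp^0$ this follows from \eqref{eq:range} and \eqref{eq:pbound}, for $\xx$ from its recurrence and \eqref{eq:d0}, and for $\rr^0$ from \eqref{eq:resgap}. Within a cycle, $1+\|C\|$ grows by a factor $O(\psi)$ in a \textsc{Combine} and, by \eqref{eq:gap}, by a factor $O(1)$ in a \textsc{Multiply}.

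For example, if $l^2\leq k$, the choice $K=l^2$ makes the length independent of $k$. The refills then cost a fraction $O(1/l)$ of the \textsc{spmv}s.
\end{remark}

\begin{remark}
\underline{Influence of the pipeline length.} Apart from the start-up term in \eqref{eq:resgap}, the length $l$ enters the error bounds only through the polynomial dependence of $\eps$ on $m=2l+7$. For the classic Lanczos algorithm the errors in \eqref{eq:paige} are $O(\eps)$ \cite{Paige76}. The basic version of lp($\ell$)-CG thus loses a factor $k\sqrt\nu$, whatever the spectrum and the right-hand side.

The further factor $\chi_j$ at a refill comes from the ratio $\beta_j\|p_{j-1}\|/\|r_j\|$. The same ratio enters the corresponding bound for classic CG in every iteration, through the rounding of the search direction; see \cite{GLC}.
\end{remark}

\section{Backward stable GMRES with a single global reduction}\label{sec:gmres}

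If no column is ever dropped, no global information is needed to continue the iteration. Take $m=k+1$, $\Gamma=1$ and $\Omega=\eps^{2k}$, so that the long scalars have $O(k\log(1/\eps)+\log P)$ bits. Number the coordinate vectors $e_0,\ldots,e_k$. Put $\mathcal E_j=\operatorname{span}\{e_0,\ldots,e_{j-1}\}$, and define the shift $S$ on $\mathcal E_k$ by $Se_j=e_{j+1}$.

\begin{algorithm}[H]
\caption{Locally projected GMRES \hfill \textbf{Input:} $A$, $b$, $k$}\label{alg:gmres}
\begin{algorithmic}[1]
\State \textsc{Insert}$(b)$; then \textsc{Multiply}$(e_j)$ for $j=0,\ldots,k-1$;
\State $G:=\sum_qC_q^TC_q$; \Comment{the only global reduction}
\State $a_j:=\min_{f\in\mathcal E_j}\|C(e_j-f)\|$ for $j=0,\ldots,k$;
\State $J:=$ the least $j\geq1$ with $a_j\leq\eps a_{j-1}$, or $J:=k$ if there is none;
\State For any desired $j\leq J$: $y_j:=$ the minimizer of $\|C(e_0-Sf)\|$ over $f\in\mathcal E_j$;
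\State RETURN $\bar x_j$, with local parts $\fl(Q_q(C_qy_j))$;
\end{algorithmic}
\end{algorithm}

The quantities $a_j^2$ and $y_j$ are obtained from $G$ by rational arithmetic, so every processor can compute them. As in classic GMRES, there are $k$ \textsc{spmv}s and $O(k^2)$ vector operations.

\begin{theorem}\label{thm:gmres}
Let $A$ be any square matrix with $k^2\sqrt\nu\,\eps\leq c_0$ and $k\sqrt\nu\,\eps\leq c_0\,\sigma_{\min}(A)$. There are perturbations with
\[
\|\Delta A\|\lesssim k\sqrt\nu\,\eps,\qquad\|\Delta b\|\lesssim k\eps
\]
such that the exact GMRES iterates $\tilde x_j$ for $(A+\Delta A)x=b+\Delta b$ satisfy
\[
\|\bar x_j-\tilde x_j\|\lesssim k\eps\,\|\tilde x_j\|\qquad\text{for all }j\leq J .
\]
If $J<k$ or $k\geq n$, then moreover $\|b-A\bar x_J\|\lesssim k\sqrt\nu\,\eps\,(\|b\|+\|\bar x_J\|)$.
\end{theorem}

\begin{proof}
Here $\cR=\{(f,Sf):f\in\mathcal E_k\}$. We have $a_0=\|Ce_0\|\geq\frac14$, and $a_j>0$ for $j<J$. Apply the exact Arnoldi process to $S$ and $e_0$ with the bilinear form $(Cf,Cg)$. It produces vectors $f_j\in\mathcal E_{j+1}$, $0\leq j<J$, for which the $Cf_j$ are orthonormal. Its subdiagonal coefficients are $h_{j+1,j}=a_{j+1}/a_j$, and
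\[
h_{j+1,j}f_{j+1}=Sf_j-\sum_{i\leq j}h_{ij}f_i,\qquad h_{j+1,j}>\eps\qquad(j+1<J).
\]

We claim that $\|f_j\|\leq4\eps^{-2j}$. This holds for $j=0$. If it holds up to $j$, then $\Omega\|f_j\|\leq1$, and Theorem~\ref{thm:gap} gives $\|CSf_j\|\leq2$. Hence $\sum_{i\leq j}|h_{ij}|\leq2\sqrt k$. For $j+1<J$ it follows that
\[
\|f_{j+1}\|\leq\eps^{-1}(1+2\sqrt k)\,4\eps^{-2j}\leq4\eps^{-2j-2}.
\]

By the claim, every $f\in\mathcal E_J$ satisfies $\Omega\|f\|\leq4\sqrt k\,\eps^2\|Cf\|\leq\|Cf\|$. Theorem~\ref{thm:gap} therefore gives
\begin{equation}\label{eq:rel}
\|ZSf-AZf\|\lesssim k\sqrt\nu\,\eps\,\|Cf\|,\qquad\|CSf\|\leq2\|Cf\|\qquad(f\in\mathcal E_J).
\end{equation}

Let $\tilde Q$ be the orthonormal polar factor of $Q$, so that $\|\tilde Q-Q\|\lesssim k\eps$. Put $\tilde Z=\tilde QC$. Then $\|\tilde Zf\|=\|Cf\|$, the matrix $\tilde Z$ is injective on $\mathcal E_J$, and \eqref{eq:rel} holds for $\tilde Z$ as well. Define
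\[
\Delta b=\tilde Ze_0-b,\qquad\Delta A\,\tilde Zf=\tilde ZSf-A\tilde Zf\quad(f\in\mathcal E_J),
\]
and let $\Delta A$ vanish on the orthogonal complement of $\tilde Z\mathcal E_J$. These perturbations have the stated size. The matrix $\tilde A=A+\Delta A$ satisfies $\sigma_{\min}(\tilde A)\geq2\eps$.

With $\tilde b=b+\Delta b$ we have $\tilde Ze_j=\tilde A^j\tilde b$ for $j\leq J$. Moreover $\|\tilde b-\tilde A\tilde Zf\|=\|C(e_0-Sf)\|$ for $f\in\mathcal E_J$. Hence $y_j$ is unique and $\tilde x_j=\tilde QCy_j$. The bound on $\bar x_j-\tilde x_j$ follows from \eqref{eq:kernels}.

Finally let $J<k$ or $k\geq n$. In both cases $h:=a_J/a_{J-1}\leq\eps$. In the second case this holds because $C$ has at most $n$ rows, so that some $a_j$ with $j\leq n$ vanishes. Let $H$ be the square Hessenberg matrix of order $J$. Then $\sigma_{\min}(H)\geq\sigma_{\min}(\tilde A)-h\geq\eps$.

Let $u$ be the coordinate vector of $\tilde x_J$ in the orthonormal basis $\tilde Zf_0,\ldots,\tilde Zf_{J-1}$, and put $z=a_0e_0-Hu$. The GMRES residual has squared norm $\|z\|^2+h^2u_{J-1}^2$. The normal equations read $H^Tz=h^2u_{J-1}e_{J-1}$, so $\|z\|\leq\eps\|u\|$. Thus $\|\tilde b-\tilde A\tilde x_J\|\leq\sqrt2\,\eps\|\tilde x_J\|$, which implies the last claim.
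\end{proof}

The last statement is backward stability in the sense known for Householder GMRES \cite{DGRS}. The first says that one nearby system accounts for the whole convergence history. In exact arithmetic $Z$ would be the monomial Krylov basis, and its condition number appears in neither bound.

\section{Conclusions}\label{sec:concl}

Rounding errors in pipelined methods are amplified because the gaps are small column by column, but not relative to every vector in the span of the columns. The stronger property can be maintained without global communication, since each block row of $A$ only needs orthogonality within its own neighborhood. This gives a pipelined CG method of any length with one \textsc{spmv} per iteration. Its attainable accuracy and convergence obey bounds of the classic form, up to the polynomial factors stated above. It also gives a backward stable GMRES method with one reduction.

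The ill-conditioning of the Krylov basis has been moved into small matrices, where it is paid for with long scalars. We have not implemented the methods. Whether they are competitive will depend on the number of rows per processor and on the cost of the longer reduction messages, and the worst-case lengths used here have not been optimized. For preconditioned methods we have bounded the residual gap only. We do not know whether scalars of length independent of the iteration count suffice without any refill.

\end{document}
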